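# Sequential sampling with unknown correlations: knowing the variances is enough

Claude

*Autonomous unpublished manuscript*

**Abstract** We study ranking and selection under a Gaussian prior whose variances are known and whose correlations are unknown. The covariance may be any aggregate of local kernels, with arbitrary centers, bandwidths and weights, so it need not be stationary. We give one policy whose expected opportunity cost after $N$ measurements is of order $\sqrt{\gamma_N/N}$, up to logarithmic factors, where $\gamma_N$ is the information gain of the true covariance. This is the standard guarantee for a policy that is told the covariance. The rate is optimal when the correlations are unknown, and it fails without the variances. For exact measurements, the same principle handles arbitrary product kernels with a budget polynomial in the dimension.

**Keywords** Bayesian global optimization · Unknown covariance · Non-stationary beliefs · Kernel aggregation

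## 1 Introduction

We want to find the best of a very large number of alternatives from a small number of noisy measurements. Correlations make this possible, but they are rarely known, and their range may change by orders of magnitude across the domain.

Barut and Powell [2] address this difficulty by aggregating kernel estimators with weights that depend on the alternative. Their experiments compare the resulting policy with the correlated knowledge gradient [8], which is given the true covariance. Their theory shows that every alternative is measured infinitely often. It leaves open what can be achieved when most alternatives are never measured, which is where correlations matter.

We answer this question for priors that are themselves aggregates of kernels. They include:

- *Spatially varying bandwidths.* Gaussian kernels may be placed at any centers, with any weights and any bandwidth in each coordinate. This variant of process convolution [11] contains the squared exponential and Matérn priors.
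- *Unknown hierarchies.* The values may be sums of independent effects attached to boxes, as in hierarchical aggregation [13] and random partition kernels [6]. The boxes are unknown and may be single points.
- *Additive models.* Any of these may be summed over unknown groups of coordinates. Additive models are suggested in [2] as a remedy for the curse of dimensionality.

When the covariance is known, the opportunity cost is of order $\sqrt{\gamma_N/N}$ or smaller, up to logarithms [16]. Guarantees for an unknown covariance cover finitely many hyperparameters of a stationary kernel [4,17,18,21], a finite library of warpings [1], or priors from which other functions have already been drawn [19]. Locally adaptive kernels for optimization are proposed in [7]. We know of no earlier result that attains the information gain bound, from a single function, over a non-parametric class of non-stationary covariances.

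The closest methods come from function approximation. Our estimator is an adaptive sparse grid [9,12]. Müller-Gronbach and Ritter [14] adapt a design to the local smoothness of a Gaussian process. Bull [5] obtains spatially adaptive rates by assuming that every fine-scale feature lies under a comparable coarser one. Without some such property, a narrow peak can hide between measurements.

Our main observation is that the variances supply this property. A narrow kernel adds variance at one place. If the total variance shows no peak there, the other kernels must leave a hole for it, and the edges of the hole can be detected from a distance. Variances cannot cancel, so once the detected kernels account for the variance, nothing is left to find. The argument applies in particular when all variances are equal, and so give no hint of where to look.

We make three contributions. (1) We attain the known-covariance guarantee for every aggregate of local kernels. (2) We prove matching lower bounds, including the price of an error in the variances. (3) For exact measurements, we remove all restrictions on the shapes of the product kernels and obtain a budget polynomial in the dimension.

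Section 2 gives the model, Sect. 3 the estimator and Sect. 4 the policy. Section 5 proves the main theorem, Sect. 6 the lower bounds and Sect. 7 the extension. We conclude in Sect. 8. Supporting proofs are in Sect. 9.

## 2 Model

Let $[q]=\{0,\dots,q-1\}$, where $q=2^L\ge2$. The alternatives form the grid $\mathcal X=[q]^d$, of size $M=q^d$. Their values are $\mu\sim\mathcal N(0,\Sigma)$, with variances $v_x=\Sigma_{xx}\le1$. Measuring $x$ returns $\mu_x$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$ is known.

A policy makes at most $N$ sequential measurements and selects $x^N$. We define its expected opportunity cost and the information gain by

$$OC_N=\mathbb E\big[\max_x\mu_x-\mu_{x^N}\big],\qquad \gamma_N=\max_{A\in\mathcal X^N}\tfrac12\log\det(I+\lambda^{-1}\Sigma_{AA}).$$

Thus $\gamma_N$ is the largest mutual information between $\mu$ and $N$ prescribed measurements.

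A *window* is the indicator of a nonempty interval of $[q]$. Fix $\kappa\ge1$. A *bump* is a function $g$ on $[q]$ with $\max|g|=1$ such that, for every integer $p\ge1$, there is a bandwidth $h\ge1$ with the following properties:

- On every interval of at most $h$ points, $g$ is within $\kappa e^{-p/\kappa}$ of a polynomial of degree at most $p$.
- Outside some interval of at most $ph$ points, $|g|\le\kappa e^{-p/\kappa}$.

A *local kernel of order $r$* is a product $u(x)=\prod_{j=1}^d g_j(x_j)$ of windows and bumps in which at most $r$ factors differ from the constant 1. The choice $r=d$ is always allowed, and $r=1$ gives additive models.

**Assumption 1** For some $1\le r\le d$, there are finitely many local kernels $u_i$ of order $r$ and weights $a_i>0$ such that $\Sigma=\sum_i a_iu_iu_i^T$.

Equivalently, $\mu=\sum_i\sqrt{a_i}Z_iu_i$ with independent standard normal $Z_i$. The policy knows neither the kernels, their number nor their weights. Since $\max|u_i|=1$, we have $\sum_ia_i\le\sum_xv_x\le M$.

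**Proposition 1** *If $\kappa$ exceeds an absolute constant, every function $e^{-(x-z)^2/h^2}$ with $z\in\mathbb R$ and $h>0$, divided by its maximum on $[q]$, is a bump.*

By Carathéodory's theorem, continuous mixtures of kernels also satisfy Assumption 1. The squared exponential covariance is a mixture over the centers of Gaussian kernels, and Matérn covariances are further mixtures over bandwidths. Hence all the examples in Sect. 1 are covered.

The policy is given $N$, $\lambda$, $\kappa$, a number $\beta\ge0$, and a function $\tilde v$ with $|\tilde v_x-v_x|\le\beta^2$ for all $x$. Put

$$\ell=\log\big(eMN(1+1/\lambda)\big).$$

We write $A\lesssim B$ if $A\le(C\ell)^{Cr}B$ for a constant $C$ depending only on $\kappa$. Note that $d,L\le2\ell$.

## 3 Estimation of $\mu_x$

We first treat $r$ as known. Let $\tau_0=\min(1,\sqrt{\lambda/N})$, and let $p$ be the least positive integer with

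$$\delta:=\kappa e^{-p/\kappa}\le\frac{\tau_0^2}{100MN}.\tag{1}$$

Let $n$ be the least power of two with $n\ge16p^2$. Then $p=O(\ell)$ and $n=O(\ell^2)$.

Arrange the dyadic intervals of $[q]$ in a tree, with $[q]$ at level 1 and singletons at level $L+1$. Add a node $*$ at level 0, which as a set also equals $[q]$. Write $I^-$ for the parent of $I$, with $*^-=*$.

Each node has a grid $G_I$ and a smoother $P_I$:

- For $I=*$, let $G_I=\{0\}$ and $P_Ig(x)=g(0)$.
- For an interval with $|I|\le n$, let $G_I=I$ and $P_Ig=g$ on $I$.
- Otherwise, let $G_I$ be the $n$ multiples of $|I|/n$ in $I$. For $x\in I$, let $P_Ig(x)$ be a combination of the values on $G_I$ that is exact for polynomials of degree at most $2p$ and whose coefficients have absolute sum at most 2. Lemma 1 shows that one exists.

Put $D_*=P_*$, and $D_I=P_I-P_{I^-}$ for $I\ne*$.

A *cell* is a tuple $Q=(I_1,\dots,I_d)$ of nodes with at most $r$ entries other than $*$. We also regard it as a product set. We define $Q^-$ coordinatewise, $G_Q$ as a product, and $P_Q,D_Q$ as tensor products. We write $Q\preceq Q'$ if each entry of $Q$ equals or is an ancestor of the corresponding entry of $Q'$. Every alternative lies in $H\le(1+d(L+1))^r$ cells.

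Suppose $f$ is a sum of functions of at most $r$ coordinates, as $\mu$ and $v$ are. Since $D_I1=0$ for $I\ne*$, telescoping gives

$$f(x)=\sum_{Q\ni x}D_Qf(x).\tag{2}$$

For a family $\mathcal T$ of cells that is closed downward under $\preceq$, put

$$\mathcal I_{\mathcal T}f(x)=\sum_{Q\in\mathcal T,\;Q\ni x}D_Qf(x).$$

Our estimate is $\hat\mu=\mathcal I_{\mathcal T}\bar y$, where $\bar y$ denotes sample means. It is a signed aggregate of local polynomial fits whose bandwidths depend on $x$.

### 3.1 Tests for the local bandwidth

By Lemma 1, there are $c_1,\dots,c_n$ with $\sum|c_k|\le2$ such that every functional

$$w_{z,\Delta}(g)=g(z)-\sum_{k=1}^nc_k\,g(z+k\Delta)$$

vanishes on polynomials of degree at most $2p$.

For an interval $I$, let $T_I$ consist of the last point of $I$ and all multiples of $\max(1,|I|/n)$ in $[q]$ within distance $n|I|$ of $I$. Call $I$ *coarse* if $2n^2|I|>q$. The *contrasts* of a node are defined as follows:

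- For $*$, the only contrast is evaluation at 0.
- For a coarse interval, the contrasts are the evaluations at points of $T_I$.
- For any other interval, they are the $w_{z,\Delta}$ with $z\in T_I$ and $\Delta\in\{\pm|I|,\pm n|I|\}$ that use only points of $[q]$.

In the last case, at least one of the steps $\pm n|I|$ is available from every $z$.

The contrasts of a cell $Q$ are the tensor products of contrasts of its entries. They form a set $\mathcal W_Q$, and $W:=\max_Q|\mathcal W_Q|\lesssim1$. The *tests* of $Q$ are its contrasts and the functionals $f\mapsto D_Qf(x)$ for $x\in Q$.

Each test uses at most $(2n)^r$ alternatives, with coefficients of absolute sum at most $4^r$. All the tests of one cell together use $\lesssim1$ alternatives.

## 4 Measurement decision

The policy works in passes. In pass $m$, an alternative is measured $m$ times when its value is first needed. The average $\bar y_x$ is kept for the rest of the pass. Set

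$$\tau=\max(\sqrt{\lambda/m},\beta),\qquad \eta=2\cdot8^r\sqrt{HW}\,\zeta\tau,$$

where $\zeta=\sqrt{2\log(2U/\tau_0^2)}$ and $U=MN+2MHW+M2^H$. Then $1\le\zeta\lesssim1$ and $\eta\lesssim\tau$.

A cell is *active* if one of its tests has $|w(\bar y)|>\eta$. To *inspect* an alternative $z$, we test every cell containing $z$. For each such cell $Q'$ that is active, we add to $\mathcal T$ all cells $Q$ with $Q^-\preceq Q'$. This adds $Q'$ itself and keeps $\mathcal T$ closed downward.

A pass has three steps.

1. Let $\mathcal T$ be the downward closure of $(*,\dots,*)$ and all cells $Q$ with $\max_{x\in Q}|D_Q\tilde v(x)|>\eta^2$.
2. Inspect all points of $G_Q$ for all $Q\in\mathcal T$, until $\mathcal T$ stops growing.
3. Inspect a maximizer $\hat x$ of $\hat\mu=\mathcal I_{\mathcal T}\bar y$. If $\mathcal T$ grows, return to Step 2. Otherwise report $\hat x$.

We run a pass for each power of two $m\le N$, abandoning it if it would use more than $N/(1+\log_2N)$ measurements. We select the report of the completed pass with the largest $m$, or an arbitrary alternative if none completes.

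When $r$ is unknown, we run this procedure for $r=1,\dots,d$, each with budget $\lfloor N/2d\rfloor$. We then measure each of the $d$ selections $\lfloor N/2d\rfloor$ times and take the best average. We call the result the *variance accounting* (VA) policy.

## 5 Convergence results

**Theorem 1** *There is a constant $C$, depending only on $\kappa$, such that the following holds with $\Gamma=(C\ell)^{Cr}$. For every $\Sigma$ satisfying Assumption 1 and every $N\ge\Gamma(1+\gamma_N)$, the VA policy has*

$$OC_N\le\Gamma\left(\sqrt{\frac{\lambda(1+\gamma_N)}N}+\beta\right).$$

*Proof* We use Lemmas 4, 5 and 6 of Sect. 9.2. The final comparison adds $\lesssim\sqrt{\lambda/N}$ to the expected cost. Also $d\lesssim1$, and $\gamma_N$ is nondecreasing in $N$. It therefore suffices to treat known $r$.

Draw the noise in $\bar y_x$ in advance for all alternatives and passes. For a fixed linear functional $w$, write $\operatorname{sd}(w)$ for the prior standard deviation of $w(\mu)$. Let $\mathcal E$ be the event that

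- $|\bar y_x-\mu_x|\le\zeta\tau$ for all $x$ in all passes, and
- $|w(\mu)|\le\zeta\operatorname{sd}(w)$ for every test and every functional of the form $f\mapsto f(x)-\mathcal I_{\mathcal T}f(x)$.

There are at most $M2^H$ functionals of the last form, so $\mathcal E$ involves at most $U$ Gaussian variables. Hence $\mathbb P(\mathcal E^c)\le\tau_0^2$. On $\mathcal E$, every test satisfies

$$|w(\bar y)-w(\mu)|\le4^r\zeta\tau\le\eta/2.\tag{3}$$

By Lemma 4, there is $1\le B\lesssim1$ such that, on $\mathcal E$, pass $m$ completes whenever $Bm(1+\gamma_N)\le N$. Let $m_*$ be the largest such power of two, which exists if $\Gamma\ge B$. Its threshold $\eta_*$ is deterministic, and

$$\tau_0\le\eta_*\lesssim\sqrt{\lambda(1+\gamma_N)/N}+\beta.$$

On $\mathcal E$, the selected pass has $\eta\le\eta_*$. At its end, every cell that contains $\hat x$ and lies outside $\mathcal T$ is inactive. By (2) and (3),

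$$|\hat\mu_{\hat x}-\mu_{\hat x}|\le2H\eta_*.\tag{4}$$

Define the weight seen by a contrast $w$ as

$$\omega(w)=\sum_{i:\,|w(u_i)|\ge4^{-r}}a_i.$$

Let $\mathcal W(x)$ consist of the contrasts of all cells that meet $\bigcup_{Q\ni x}G_Q$. This set is deterministic and has $\lesssim1$ elements. For $s\ge\eta_*$, call $x$ *$s$-visible* if

$$|w(\mu)|>2\eta_*\quad\text{for every }w\in\mathcal W(x)\text{ with }\omega(w)>s^2.$$

Lemma 5 shows that, on $\mathcal E$, every $s$-visible $x$ has $|\hat\mu_x-\mu_x|\lesssim s$. Lemma 6 shows that some $s$-visible $x$ is within $s\log(2M)$ of the maximum, except with probability $\lesssim\eta_*/s$.

Let $\mathcal L=\max_x\mu_x-\mu_{x^N}$. Since $\hat\mu_{\hat x}\ge\hat\mu_x$, these two facts and (4) give $1\le B'\lesssim1$ with

$$\mathbb P(\mathcal E,\ \mathcal L>B's)\lesssim\eta_*/s\qquad(s\ge\eta_*).$$

We also have $\mathbb E\mathcal L^2\le4\mathbb E\max_x\mu_x^2\lesssim1$. Using Cauchy–Schwarz on $\mathcal E^c$ and Chebyshev's inequality for the far tail,

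$$\mathbb E\mathcal L\lesssim\tau_0+\eta_*+\int_{\eta_*}^\infty\min(\eta_*/s,\ s^{-2})\,ds\lesssim\eta_*.$$

The last step uses $\log(1/\eta_*)\le\log(1/\tau_0)\le\ell$. □

**Corollary 1** *Let $\beta=0$, and let $\Sigma=\sum_{j=1}^d\Sigma^{(j)}$, where $\Sigma^{(j)}$ satisfies Assumption 1 and involves only coordinate $j$. Let $\bar\gamma_N$ be the largest information gain of a summand. Then, for $N\ge(C\ell)^C(1+\bar\gamma_N)$,*

$$OC_N\le(C\ell)^C\sqrt{\lambda(1+\bar\gamma_N)/N}.$$

*Proof* Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices gives $\gamma_N\le d\bar\gamma_N$. Apply Theorem 1 with $r=1$. □

Additive models are thus optimized at the one-dimensional rate, with a factor polynomial in $d$. The policy is not told that the model is additive.

## 6 Lower bounds

Part (a) below shows that the rate in Theorem 1 is optimal up to logarithms. It also shows that the Bayes-optimal policy for a known covariance cannot be matched in general. Part (b) shows that the term $\beta$ is necessary.

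Part (c) concerns the Gibbs covariance [10] used in [2],

$$\Sigma_{xx'}=\left(\frac{2l(x)l(x')}{l(x)^2+l(x')^2}\right)^{1/2}\exp\left(-\frac{(x-x')^2}{l(x)^2+l(x')^2}\right).$$

Here the bandwidth is attached to the alternative instead of the kernel. If $l$ is arbitrary, no policy can adapt to it.

**Theorem 2** *Let $d=1$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) Let $k\ge2$ be a power of two, $N\ge2k+1$ and $q\ge5k^2(N+1)$. There is a family of covariances satisfying Assumption 1, with $v\equiv1$ and $\gamma_N\le2k\log(1+N/\lambda)$, such that every policy has*

$$OC_N\ge\frac c{\sqrt{\log k}}\min\Big(1,\sqrt{\lambda k/N}\Big)$$

*for some member. A policy that knows the member achieves $OC_N\le C\lambda k\sqrt{\log k}/N$.*

*(b) Let $q\ge2(N+1)$ and $0<\beta\le1$. Every policy has $OC_N\ge c\beta$ for some rank-one covariance satisfying Assumption 1 with $0\le v\le\beta^2$.*

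*(c) Let $q\ge2(N+1)$. Every policy has $OC_N\ge c$ for some Gibbs covariance with $\gamma_N\le1+\log(1+N/\lambda)$.*

*Proof* Say that a policy *touches* a set if it measures or selects one of its points.

(a) Divide $[q]$ into $k$ equal blocks. In the interior of each, fix $4(N+1)$ disjoint segments of $k$ points. A member of the family is specified by a block $b$ and one of its segments.

Take independent standard normals $V_1,\dots,V_k,V',Y_1,\dots,Y_k$. The value on block $j\ne b$ is $V_j$. In block $b$, the value is $V_b$ to the left of the segment and $V'$ to its right. The segment carries $Y_1,\dots,Y_k$. This prior is a sum of $2k+1$ disjoint windows, so $v\equiv1$, and the rank gives the bound on $\gamma_N$.

A policy that knows the member can measure each of the $2k+1$ values $m=\lfloor N/(2k+1)\rfloor$ times. The posterior means are then independent $\mathcal N(0,m/(m+\lambda))$ variables. Its cost is at most

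$$\big(1-\sqrt{m/(m+\lambda)}\big)\sqrt{2\log(2k+1)}\le(\lambda/m)\sqrt{2\log(2k+1)}.$$

For the lower bound, choose the member uniformly. Define $\theta$ by $\mathbb P(V_1>\theta)=1/(8k)$, and put $\varepsilon=\min(1,\frac14\sqrt{\lambda k/N})$. By a union bound and Markov's inequality, with probability at least $1/5$ all $V_j$ are at most $\theta$ and at least half lie in $[-1,1]$. Fix such values.

Run the policy on the function $f_0$ that equals $V_j$ throughout each block $j$. At least $k/4$ blocks have $|V_b|\le1$ and receive at most $4N/k$ measurements in expectation. Condition on such a block $b$ and on a value $V'\in[V_b-\varepsilon,V_b]$. The latter event has probability at least $c\varepsilon$.

Under $f_0$, the random segment is touched with probability at most $1/4$. Changing the value to its right to $V'$ changes the law of the run by relative entropy at most $(4N/k)\varepsilon^2/(2\lambda)\le1/8$. By Pinsker's inequality, the segment is then missed with probability at least $1/2$. This probability does not depend on the values on the segment.

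A miss costs at least $(\max_jY_j-\theta)^+$. Since $\mathbb P(Y_1>\theta+1/\theta)\ge c/k$, the mean of this quantity is at least a constant times $1/\sqrt{\log k}$. Multiplying these bounds proves (a).

(b) Let $\mu$ equal $\beta Z$ at a uniformly chosen point $z$ and zero elsewhere, with $Z$ standard normal. The policy misses $z$ with probability at least $1/2$, whatever the value of $Z$. A miss costs $\beta Z^+$.

(c) Let $l(z)=1$, and let $l$ take a common value tending to infinity elsewhere. The limiting prior has one standard normal value at $z$ and an independent one shared by all other points. It has rank two, and the argument for (b) gives $OC_N\ge c$ for some $z$. For a fixed policy, $OC_N$ and $\gamma_N$ are continuous in $\Sigma$, so a large finite value suffices. □

## 7 Extension of the main algorithm

Theorem 1 restricts the shapes of the kernels, and $\Gamma$ is exponential in $r$. With exact measurements, variance accounting needs neither restriction.

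**Theorem 3** *Let $\lambda=0$. Let $\Sigma=\sum_ia_iu_iu_i^T$ have rank $k\ge1$, where $a_i>0$ and each $u_i(x)=\prod_jg_{ij}(x_j)$ is an arbitrary nonzero product function. There is a policy, given only $v$, that almost surely stops after $O(d^3q^3k^5)$ measurements and recovers $\mu$ at all $q^d$ alternatives.*

Without $v$, order $q^d$ measurements are needed even for $k=1$, since $u_1$ may be the indicator of a point.

We use the learning algorithm of Beimel et al. [3], written as a cross approximation [15]. That algorithm needs an oracle to supply a point where its current estimate is wrong. The new step is to construct this oracle from $v$.

*Proof* Let $V$ be the range of $\Sigma$. It is spanned by $k$ of the $u_i$. Hence, for each $j$, the matrix $\mu(a,b)$ indexed by prefixes $a\in[q]^j$ and suffixes $b\in[q]^{d-j}$ has rank at most $k$.

For $1\le j<d$, we maintain sets $A_j$ of prefixes and $B_j$ of suffixes such that $\mu(A_j,B_j)$ is invertible. Initially they hold the prefix and suffix of one point with positive variance. Let $B_d$ hold the empty word. Define

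$$h_f(x)=f(x_1,B_1)\prod_{j=1}^{d-1}f(A_j,B_j)^{-1}f(A_j,x_{j+1}B_{j+1}).$$

This is a rational function of the values of $f$ on a set $S$, independent of $x$, with $|S|\le d(q+1)k^2$. Measure $S$, and let $\psi(x)\in\mathbb R^S$ be the gradient of $h_f(x)$ with respect to $f|_S$ at $f=\mu$. Then measure a set $T$ consisting of:

1. for each $j$, at most $q|S|$ grid lines in direction $j$ whose arrays $(\psi(x))_{x\in\text{line}}$ span the arrays of all such lines;
2. at most $|S|^2+1$ points whose vectors $(\psi(x)\psi(x)^T,v_x)$ span those of all points.

Suppose $h_\mu(z)\ne\mu_z$ for some $z\in T$. The identities

$$\mu(z_{\le j},z_{j+1}b)=\mu(z_{\le j},B_j)\,\mu(A_j,B_j)^{-1}\mu(A_j,z_{j+1}b),\qquad b\in B_{j+1},$$

would together imply $h_\mu(z)=\mu_z$. So one of them fails, and $O(dk)$ measurements find it. Add $z_{\le j}$ to $A_j$ and $z_{j+1}b$ to $B_j$, and start a new round. The enlarged matrix is invertible because its Schur complement is nonzero. There are therefore at most $dk$ rounds, each using $O(d^2q^3k^4)$ measurements.

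We stop when $h_\mu=\mu$ on $T$. There are only finitely many possible rational functions $f\mapsto h_f(z)-f(z)$ on $V$, and $\mu$ has a density on $V$. Almost surely, each one that vanishes at $\mu$ vanishes identically. Differentiating in the direction $u_i$ shows that

$$\hat u_i(x):=\psi(x)^Tu_i|_S$$

agrees with $u_i$ on $T$.

The requirement that $\hat u_i$ be a multiple of $g_{ij}$ along a line in direction $j$ is linear in the array of that line. It holds on the spanning lines, hence on all lines. As this is true for every $j$, we have $\hat u_i=c_iu_i$ for a scalar $c_i$.

If $u_i$ is nonzero somewhere on $T$, then $c_i=1$. Otherwise $\hat u_i^2$ vanishes on $T$, hence everywhere by the second spanning property, and $c_i=0$. The same property extends the identity $\sum_ia_i\hat u_i^2=v$ from $T$ to $\mathcal X$. Thus

$$\sum_{i:\,c_i=0}a_iu_i^2\equiv0,$$

and every $c_i$ equals 1. It follows that $\mu_x=\psi(x)^T\mu|_S$ for all $x$. □

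## 8 Conclusion

For aggregates of local kernels, the prior variances are enough to recover the information gain guarantee of a policy that knows the covariance. For fixed $r$, the worst-case rate and its dependence on errors in the variances are determined up to logarithmic factors.

The logarithmic factors are large, and we have not tested the policy numerically. Theorem 1 does not cover prior kernels with kinks, such as the Epanechnikov kernel. Theorem 3 uses exact arithmetic and bounds only the number of measurements. Whether its polynomial budget survives noise remains open.

## 9 Proofs

### 9.1 Proof of Proposition 1

Write $g=e^{-\phi}$, where $\phi$ is a convex quadratic with minimum 0 on $[q]$. Given $p$, let $S=\{x\in[q]:\phi(x)\le p/\kappa\}$, and take the bandwidth $h=\max(1,|S|/p)$. Then $S$ is an interval of at most $ph$ points, and $g\le e^{-p/\kappa}$ outside it.

If $h<3$, linear interpolation gives the approximation property. Otherwise $|S|\ge3$. A quadratic bounded by $p/\kappa$ on $S$ then has slope at most $C_0p/(\kappa|S|)$ within distance $|S|$ of $S$, for an absolute constant $C_0$.

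Consider an interval of at most $h$ points. If it misses $S$, use the zero polynomial. If it contains $x_0\in S$, then $|\phi-\phi(x_0)|\le C_0/\kappa\le1$ on it. Truncate the series for $e^{-(\phi-\phi(x_0))}$ at order $\lfloor p/2\rfloor$ and multiply by $g(x_0)$. The result has degree at most $p$, and its error is at most $e/(\lfloor p/2\rfloor+1)!\le\kappa e^{-p/\kappa}$ for large $\kappa$. □

### 9.2 Proofs of Lemmas

The first lemma is the standard norming set argument [20].

**Lemma 1** *Take $n$ equally spaced nodes with spacing $\Delta$, and a point $x$ within $\Delta$ of a node. There are weights on the nodes, of absolute sum at most 2, that reproduce $P(x)$ for every polynomial $P$ of degree at most $2p$.*

*Proof* The nodes and $x$ lie in a real interval of length $n\Delta$ whose points are all within $\Delta$ of a node. On this interval, Markov's inequality gives

$$\Delta\|P'\|_\infty\le(8p^2/n)\|P\|_\infty\le\tfrac12\|P\|_\infty.$$

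So $\|P\|_\infty$ is at most twice the maximum of $|P|$ over the nodes. The Hahn–Banach theorem gives the weights. □

Call a window or bump $g$ *resolved* on an interval if it is within $\delta$ of a polynomial of degree at most $p$ there. Call it resolved on $*$ if $g\equiv1$. This property passes to descendants and holds on singletons. If $g$ is resolved on $I$, then on $I$

$$|P_Ig-g|\le3\delta,\qquad|P_I(g^2)-g^2|\le9\delta.\tag{5}$$

**Lemma 2** *Let $g$ be a window or a bump.*

*(a) Suppose $g$ is unresolved on a node $I$, and $|g(z)|>\delta$ for some $z\in I$. Then some node $I'\ni z$, equal to or descended from $I$, has a contrast $w$ with $|w(g)|\ge1/4$.*

*(b) Only $O(Lpn^2)$ nodes $I$ have a contrast with $|w(g)|>4\delta$ or a point $x\in I$ with $|D_Ig(x)|>4\delta$.*

*Proof* (a) If $g$ is resolved on a dyadic interval $J$ on which $|g|$ attains 1, then (5) gives

$$\max_{G_J}|g|\ge(1-3\delta)/2.\tag{6}$$

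If $I=*$ and $g$ is resolved on $[q]$, this proves the claim with $I'=[q]$. We may therefore assume that $I$ is an interval.

Let $g$ be a bump with bandwidth $h$, and let $S$ be the interval outside which $|g|\le\delta$. Since $|I|>h$, there is a dyadic $I'\subset I$ containing $z$ with $|I'|\le h<2|I'|$. Apply (6) to the dyadic interval of the same length that contains a maximizer of $|g|$. This gives a grid point $z'$ with $|g(z')|\ge(1-3\delta)/2$.

Both $z$ and $z'$ lie in $S$, and $|S|<2p|I'|\le n|I'|$. Hence $z'\in T_{I'}$. If $I'$ is coarse, evaluate at $z'$. Otherwise use an available contrast $w_{z',\pm n|I'|}$. Its other points lie outside $S$, so $|w(g)|\ge(1-3\delta)/2-2\delta\ge1/4$.

Now let $g=1_J$. Take the smallest dyadic $I'\ni z$ on which $g$ is not constant. Its child containing $z$ lies in $J$. So one extreme point $a$ of $I'$ is in $J$ and the other, $b$, is not. Both belong to $T_{I'}$. If $I'$ is coarse, evaluate at $a$.

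Otherwise assume $a<b$, the other case being symmetric. If $w_{a,|I'|}$ is available, its value is 1. If it is not, then $w_{a,-n|I'|}$ is available, and its value is 1 unless $a-n|I'|\in J$. In that remaining case, $w_{b,-|I'|}$ is available and has value $-1$.

(b) There are $O(n^2)$ nodes that are coarse or equal to $*$. For any other $I$, the functionals in question annihilate polynomials of degree at most $p$ and have coefficients of absolute sum at most 4. They are supported in the set $\tilde I$ of points within $2n^2|I|$ of $I$.

A value above $4\delta$ therefore requires that $g$ be unresolved on $\tilde I$. For a window, $\tilde I$ must then contain an endpoint of the window. For a bump, $h<|\tilde I|\le5n^2|I|$, and $\tilde I$ must meet $S$, where $|S|\le5pn^2|I|$. Either condition allows $O(pn^2)$ intervals per level. □

Call a kernel $u=\prod g_j$ *alive* at a cell $Q=(I_1,\dots,I_d)$ if $g_j$ is unresolved on $I_j^-$ for every $j$ with $I_j\ne*$.

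**Lemma 3** *If $u_i$ is not alive at $Q$, then $|D_Qu_i|$ and $|D_Q(u_i^2)|$ are at most $18\cdot4^r\delta$ on $Q$. Moreover, for every cell $Q$ and every $z\in Q^-$,*

$$\sum_{i\text{ alive at }Q}a_iu_i(z)^2\le\delta^2M+\sum_{Q'\ni z,\;Q'\succeq Q^-}\ \sum_{w\in\mathcal W_{Q'}}\omega(w).\tag{7}$$

*Proof* The first claim follows by applying (5) in a coordinate where $I_j\ne*$ and $g_j$ is resolved on $I_j^-$.

In (7), kernels with $|u_i(z)|\le\delta$ contribute at most $\delta^2M$. Take any other kernel alive at $Q$. All its factors have $|g_j(z_j)|>\delta$. If $g_j\equiv1$, then $I_j=*$, and we put $I_j'=*$. Otherwise $g_j$ is unresolved on $I_j^-$, and Lemma 2(a) supplies a node $I_j'$ and a contrast.

These nodes form a cell $Q'\ni z$ with $Q'\succeq Q^-$. The product contrast has $|w(u_i)|\ge4^{-r}$, so $a_i$ is counted on the right of (7). □

**Lemma 4** *There is $1\le B\lesssim1$ such that, on $\mathcal E$, every pass with $Bm(1+\gamma_N)\le N$ completes.*

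*Proof* Call a cell *heavy* if one of its tests has $\operatorname{sd}(w)\ge\tau$. Let $K$ be the number of heavy cells. We first bound the cost of the pass in terms of $K$.

On $\mathcal E$, an active cell has a test with $\zeta\operatorname{sd}(w)>\eta/2$, by (3). So active cells are heavy.

Next suppose that no heavy $Q'$ satisfies $Q'\succeq Q^-$. Since $\omega(w)\le16^r\operatorname{sd}(w)^2$, Lemma 3 and (1) give, on $Q$,

$$|D_Q\tilde v|\le4^r\big(\beta^2+18\delta M+\delta^2M+16^rHW\tau^2\big)\le\eta^2.$$

Thus every cell $Q$ that ever enters $\mathcal T$, apart from $(*,\dots,*)$, has $Q^-\preceq Q'$ for some heavy $Q'$. Each $Q'$ accounts for at most $H(1+2d)^r$ cells, so $|\mathcal T|\lesssim1+K$. Every repetition of Step 3 follows a growth of $\mathcal T$. The pass therefore uses $\lesssim m(1+K)$ measurements.

It remains to bound $K$. Take $J$ distinct heavy cells with $Jm(2n)^r\le N$. From each, choose a test $w_j$ with $s_j=\operatorname{sd}(w_j)\ge\tau$. Let $R$ be the correlation matrix of the variables $X_j=w_j(\mu)/s_j$.

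By Lemma 2(b), for each $i$ there are at most $E\lesssim1$ indices $j$ with $|w_j(u_i)|>4^r\delta$. Separate these from the remaining indices and apply Cauchy–Schwarz to each group. For a unit vector $\alpha$, this gives

$$\alpha^TR\alpha=\sum_ia_i\Big(\sum_j\frac{\alpha_jw_j(u_i)}{s_j}\Big)^2\le2E+\frac{2MJ16^r\delta^2}{\tau^2}\le2E+16^r=:B_1.$$

For each $j$ separately, measure every point used by $w_j$ a total of $m$ times. This takes at most $N$ measurements. It reveals the $X_j$ with independent Gaussian errors of variance at most $16^r\le B_1$. By data processing, and since $\log(1+t)\ge t/2$ on $[0,1]$,

$$\gamma_N\ge\tfrac12\log\det(I+R/B_1)\ge\frac J{4B_1}.$$

If $K>4B_1\gamma_N$, we could take $J=\lfloor4B_1\gamma_N\rfloor+1$, provided $B\ge4B_1(2n)^r$. This contradicts the last inequality. Hence $K\lesssim\gamma_N$, and a large enough $B\lesssim1$ keeps the pass within its budget. □

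**Lemma 5** *On $\mathcal E$, consider a completed pass with $\eta\le\eta_*$. For $s\ge\eta_*$, every $s$-visible $x$ has $|\hat\mu_x-\mu_x|\lesssim s$.*

*Proof* Index the cells containing $x$ by their vectors of levels, writing $Q_{\mathbf k}$. Let $\Lambda$ be the set of indices of those in the final family $\mathcal T$, and write $\mathcal I=\mathcal I_{\mathcal T}$.

For each kernel $u_i$, let $\mathbf k^i$ list the first levels at which its factors are resolved on the nodes containing the coordinates of $x$. It has at most $r$ nonzero entries. The kernel is alive at $Q_{\mathbf k}$ exactly when $\mathbf k\le\mathbf k^i$. Call $i$ *settled* if $\mathbf k^i\in\Lambda$.

Let $f$ be $u_i$ or $u_i^2$. If $i$ is settled, (2) and Lemma 3 give

$$|f(x)-\mathcal If(x)|\lesssim\delta.\tag{8}$$

Suppose $i$ is unsettled. Up to an error $\lesssim\delta$, we may restrict the sum defining $\mathcal If(x)$ to $\mathbf k\le\mathbf k^i$. Expanding the differences turns the restricted sum into

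$$\sum_{\mathbf k\in\Lambda,\;\mathbf k\le\mathbf k^i}c_{\mathbf k}P_{Q_{\mathbf k}}f(x),\qquad c_{\mathbf k}=\sum_{\mathbf e\in\{0,1\}^d}(-1)^{|\mathbf e|}\,1\{\mathbf k+\mathbf e\in\Lambda,\ \mathbf k+\mathbf e\le\mathbf k^i\}.$$

Here $|c_{\mathbf k}|\le2^r$. Put $\mathbf k^+=\min(\mathbf k+\mathbf 1,\mathbf k^i)$, which differs from $\mathbf k$ because $\mathbf k^i\notin\Lambda$. If $\mathbf k^+\in\Lambda$, the alternating sum $c_{\mathbf k}$ is zero. So only terms with $\mathbf k^+\notin\Lambda$ remain, and for these $u_i$ is alive at $Q_{\mathbf k^+}$.

Let $\mathcal F$ be the set of pairs $(Q_{\mathbf k'},z)$ such that $\mathbf k'\notin\Lambda$ and $z\in G_{Q_{\mathbf k}}$ for some $\mathbf k\in\Lambda$ with $\mathbf k'\le\mathbf k+\mathbf 1$. Then $|\mathcal F|\lesssim1$. We have shown that, for unsettled $i$,

$$|\mathcal I(u_i^2)(x)|+(\mathcal Iu_i(x))^2\lesssim\delta+\sum_{(Q,z)\in\mathcal F}1\{i\text{ alive at }Q\}\,u_i(z)^2.$$

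For $(Q,z)\in\mathcal F$, the point $z$ lies in $Q^-$ and was inspected, but $Q\notin\mathcal T$. Hence no cell $Q'\ni z$ with $Q'\succeq Q^-$ is active. The contrasts of these cells belong to $\mathcal W(x)$, so (3) and $s$-visibility force $\omega(w)\le s^2$ for each of them. By (7) and (1),

$$\sum_{i\text{ unsettled}}a_i\Big(|\mathcal I(u_i^2)(x)|+(\mathcal Iu_i(x))^2\Big)\lesssim s^2.\tag{9}$$

We now use the variances. By (2) and Step 1,

$$\Big|\sum_ia_i\big(u_i(x)^2-\mathcal I(u_i^2)(x)\big)\Big|=|v_x-\mathcal Iv(x)|\le H(\eta^2+4^r\beta^2)\lesssim s^2.$$

Removing the terms bounded in (8) and (9) leaves

$$\sum_{i\text{ unsettled}}a_iu_i(x)^2\lesssim s^2.$$

This bound includes kernels that vanish at every measured point. Together with (8) and (9), it gives

$$\sum_ia_i\big(u_i(x)-\mathcal Iu_i(x)\big)^2\lesssim s^2.$$

The left side is $\operatorname{sd}(w)^2$ for the functional $w(f)=f(x)-\mathcal If(x)$. The event $\mathcal E$ covers this functional for every possible $\mathcal T$, so $|\mu_x-\mathcal I\mu(x)|\lesssim s$. Finally, $|\mathcal I(\bar y-\mu)(x)|\le H\eta$ by (3). □

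**Lemma 6** *Let $s\ge\eta_*$. Except with probability $\lesssim\eta_*/s$, some $s$-visible $x$ has $\mu_x\ge\max_{x'}\mu_{x'}-s\log(2M)$.*

*Proof* Put $\pi_x=e^{\mu_x/s}/\sum_{x'}e^{\mu_{x'}/s}$. Fix $x$ and a contrast $w$ with $\omega=\omega(w)>s^2$. Summing over the $i$ with $|w(u_i)|\ge4^{-r}$, define

$$X=\sum_i\operatorname{sgn}(w(u_i))\sqrt{a_i}Z_i,\qquad b=\omega^{-1}\sum_i\operatorname{sgn}(w(u_i))\,a_iu_i.$$

Then $X\sim\mathcal N(0,\omega)$, and $\mu'=\mu-Xb$ is independent of $X$. Moreover, $\|b\|_\infty\le1$ and $w(b)\ge4^{-r}$.

Condition on $\mu'$. The event $|w(\mu)|\le2\eta_*$ confines $X$ to an interval of length at most $4^{r+1}\eta_*$. Also, $\log\pi_x$ is $(2/s)$-Lipschitz in $X$.

Let $F(t)$ be the density of $X$ at $t$ multiplied by the value of $\pi_x$ at $X=t$. From any $t_0$, move a distance at most $s$ in the direction of the origin. Then $t^2\le t_0^2+\omega$, so $F(t)\ge e^{-5/2}F(t_0)$. It follows that $\sup F\le e^{5/2}s^{-1}\int F$. Therefore

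$$\mathbb E\big[\pi_x1\{|w(\mu)|\le2\eta_*\}\big]\le e^{5/2}4^{r+1}\frac{\eta_*}s\,\mathbb E\pi_x.$$

Sum over the relevant $w\in\mathcal W(x)$ and then over $x$. The expected $\pi$-mass of the alternatives that are not $s$-visible is $\lesssim\eta_*/s$. The alternatives within $s\log(2M)$ of the maximum always have mass at least $1/2$. Markov's inequality completes the proof. □
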